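\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent{\em Proof:\/} }{\hfill $\Box$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks
\begin{document}

\title{Distributed Stochastic Optimization under Finite-Mean Noises: An Exact Solvability Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how heavy the tails of unbiased gradient noises can be if the states of a network of agents are to converge to an optimal solution of a convex problem. Sun, Zhang, Chen and Yu proved such convergence for consensus with gradient clipping, assuming bounded gradients and a bounded noise moment of order $\delta>1$. It is shown that their algorithm needs neither assumption. The objectives may be nonsmooth and grow arbitrarily fast, and the tails of the noises need only a common modulus of integrability, which may decay arbitrarily slowly. This requirement cannot be weakened by any algorithm, distributed or centralized. When it fails, a class of smooth problems on a compact set can be solved if and only if an optimal solution can be selected continuously over the class. In particular, for independent and identically distributed samples with only a finite mean, no algorithm converges to an optimal solution on every problem. The clipping algorithm nevertheless approaches the solution set with probability 1 whenever that set is bounded, with step-sizes that do not depend on the problem.
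\end{abstract}

\section{Introduction}

In distributed optimization, a group of agents minimizes a sum of private objective functions by exchanging messages along the edges of a graph \cite{NO}. No agent has to collect all the data, which makes the approach attractive for learning, estimation and control over networks. A basic requirement on an algorithm is that the states of the agents settle at one common optimal solution.

In practice, the local gradients are estimated from samples. The distributed stochastic subgradient projection method of \cite{RNV} meets the above requirement with probability 1 when the subgradients and the noise variances are bounded. Linearly growing subgradients were allowed in \cite{CF}. Polynomial growth was treated by taming in \cite{WYD}, for strongly convex objectives and under second and third moment conditions. For a single agent, fast growth has been handled by proximal-type steps \cite{AD} and by clipping \cite{MJ}, under second or higher moment conditions.

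Gradient noises in machine learning are often heavy-tailed, and the usual model for them is a bounded moment of order $\delta\in(1,2]$ \cite{Zhang}. Under this model, the optimal centralized rate for convex problems is $t^{-(\delta-1)/\delta}$ \cite{Vural,Liu}, and almost sure convergence of centralized stochastic approximation was studied in \cite{NM}. The work closest to this paper is \cite{Sun}. It adds clipping to the method of \cite{RNV} and proves that, for bounded gradients, every state converges to an optimal solution with probability 1. High-probability rates over networks were later obtained for smooth convex \cite{YLW} and nonconvex \cite{ACS} objectives. All these results use a moment of order larger than one. A first moment suffices in \cite{YJK}, where the noise is symmetric and the objectives are smooth and strongly convex. It also suffices for the consistency of exact empirical minimizers when the solution is unique \cite{Niemiro}.

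In this work, we ask for which unbiased noises the conclusion of \cite{Sun} can hold at all. The contributions are the following.

1) We give a necessary and sufficient condition on a family of noise tails and a class of problems for the existence of an algorithm whose states converge to an optimal solution (Theorem \ref{t3}). Either the tails have a common modulus of integrability, or the solution map has a continuous selection. It follows that the algorithm of \cite{Sun}, suitably tuned, tolerates every family of tails that any algorithm can tolerate on general convex problems (Proposition \ref{p2}).

2) Compared with \cite{Sun}, we remove the $\delta$-th moment, the gradient bound and differentiability, without changing the algorithm. The summability conditions are weakened to two that are also necessary (Theorem \ref{t1}). Compared with \cite{CF,WYD,YLW}, no growth condition is imposed on the gradients or on the noises. Under the assumptions of \cite{Sun}, the exponent of the convex rate is doubled (Theorem \ref{t4}).

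3) Compared with \cite{YJK}, we treat noises with only a finite mean without symmetry, smoothness or strong convexity. One fixed choice of step-sizes drives the states to the solution set of every convex expected-loss problem for which this set is nonempty and bounded (Theorem \ref{t2}). No algorithm can drop the boundedness, or replace the set by a point.

The impossibility proofs build on ideas from statistics. Hiding a change of mean in a rare large value goes back to Bahadur and Savage \cite{BS}. Dembo and Peres \cite{DP} gave topological criteria for testing between two sets of means with finitely many errors, and showed that a first moment behaves differently from higher moments. For scalar linear problems and the family of all integrable noises, our impossibility result is close to theirs. To our knowledge, the criterion for arbitrary families of tails and classes of problems is new.

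\textbf{Notations}: $\Vert\cdot\Vert$ is the Euclidean norm on $\R^n$, $\mathbb{P}_\Omega[\cdot]$ is the projection onto $\Omega$, and $\partial$ is the subdifferential. $\Pr$, $\E$ and $\mathbf 1\{\cdot\}$ denote probability, expectation and an indicator. We write $x_+=\max\{x,0\}$ and, for $x\geq0$ and $\tau>0$,
\[
h_\tau(x)=\min\{x,x^2/\tau\}.
\]
The letter $C$ denotes deterministic constants that may change from line to line and do not depend on the iteration index.

\section{Problem Formulation}

A network of $N$ agents has to solve
\begin{equation}
\min_{\theta\in\Omega} f(\theta)=\sum_{i=1}^N f_i(\theta). \label{prob}
\end{equation}
At iteration $k$, agent $i$ assigns a weight $[A_k]_{i,j}\geq0$ to agent $j$. The weight is positive exactly when $j=i$ or $j$ sends a message to $i$.

\begin{assumption}\cite{RNV}\label{a1}
The matrices $A_k$ are deterministic and doubly stochastic, and their positive entries are at least some $\eta>0$. There is an integer $B$ such that the union of any $B$ consecutive communication graphs is strongly connected.
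\end{assumption}

\begin{assumption}\label{a2}
Each $f_i:\R^n\to\R$ is convex, $\Omega$ is closed and convex, and the solution set $\Omega^*$ of \eqref{prob} is nonempty. The optimal value is denoted by $f^*$.
\end{assumption}

At iteration $k$, agent $i$ can evaluate one subgradient of a random convex function $\ell_{i,k}:\R^n\to\R$. Let $(\F_k)$ be a filtration such that the functions and subgradients of all iterations before $k$ are $\F_k$-measurable. No independence between agents is required.

\begin{assumption}\label{a3}
(Unbiasedness) For every $\theta$, the variable $\ell_{i,k}(\theta)$ is integrable and $\E[\ell_{i,k}(\theta)|\F_k]=f_i(\theta)$.
\end{assumption}

A \emph{modulus} is a nonincreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(\tau)\to0$ as $\tau\to\infty$ and $\tau\psi(\tau)$ is nondecreasing. Every modulus satisfies
\begin{equation}
\psi(\sigma)\min\{1,\sigma/\tau\}\leq\psi(\tau)\quad\text{for all }\sigma,\tau>0. \label{reg}
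\end{equation}
In particular, $1/\tau\leq\psi(\tau)/\psi(1)$ for $\tau\geq1$. Nonnegative variables $X_{i,k}$ \emph{have modulus $\psi$} if, for some constant $C$,
\[
\E[h_\tau(X_{i,k})|\F_k]\leq C\psi(\tau)\quad\text{with probability 1, for all $i$, $k$ and $\tau\geq1$.}
\]
This is a quantitative form of uniform integrability. It implies that $\E[X_{i,k}|\F_k]$ is bounded. It is preserved when a constant is added to $X_{i,k}$, since $h_\tau(x+y)\leq4h_\tau(x)+4h_\tau(y)$.

\begin{assumption}\label{a4}
There is a modulus $\psi$ such that, for every $R>0$, the Lipschitz constants $L_{i,k}(R)$ of $\ell_{i,k}$ on $\{\Vert\theta\Vert\leq R\}$ have modulus $\psi$. The constant $C$ may depend on $R$ in any way.
\end{assumption}

A family $\Psi$ of moduli has a \emph{common majorant} if there is a modulus $\psi^*$ with $\psi(\tau)=O(\psi^*(\tau))$ as $\tau\to\infty$, for each $\psi\in\Psi$. Every countable family $\{\psi_j\}$ has one, namely $\sum_j2^{-j}\min\{1,\psi_j\}$. The family of all moduli has none, because $\sqrt{\psi^*}$ is a modulus whenever $\psi^*$ is.

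\begin{remark}\label{r1}
(Additive model) In \cite{Sun}, $f_i$ is convex and continuously differentiable on $\Omega$ with $\Vert\nabla f_i\Vert\leq C_0$. A query at $v$ returns $\nabla f_i(v)+\xi_{i,k}$, where $\E[\xi_{i,k}|\F_k]=0$. We call this the additive model. Extend $f_i$ to $\R^n$ by $\sup_{w\in\Omega}\{f_i(w)+\nabla f_i(w)^\top(\theta-w)\}$, and put $\ell_{i,k}(\theta)=f_i(\theta)+\xi_{i,k}^\top\theta$. The answer to the query is then a subgradient of $\ell_{i,k}$, and $L_{i,k}(R)\leq C_0+\Vert\xi_{i,k}\Vert$. Hence Assumptions \ref{a3} and \ref{a4} hold whenever $\Vert\xi_{i,k}\Vert$ has modulus $\psi$. Since $h_\tau(x)\leq x^\delta\tau^{1-\delta}$, the condition $\E[\Vert\xi_{i,k}\Vert^\delta|\F_k]\leq\nu^\delta$ of \cite{Sun} gives $\psi(\tau)=\tau^{1-\delta}$.
\end{remark}

\begin{remark}\label{r2}
(Expected losses) Suppose that the functions $\ell_{i,k}$ of each agent are identically distributed and independent of $\F_k$. Then Assumption \ref{a4} follows from Assumption \ref{a3}. Indeed, let $M$ be the largest value of $\ell_{i,k}$ at the vertices of $[-R-1,R+1]^n$. By convexity, $2\ell_{i,k}(0)-M\leq\ell_{i,k}\leq M$ on this cube. Thus $L_{i,k}(R)\leq2(M-\ell_{i,k}(0))$, which is integrable. For integer $R$, the functions $\tau\mapsto\E[h_\tau(1+L_{i,0}(R))]$ form a countable family of moduli, and any common majorant can serve as $\psi$.
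\end{remark}

\section{Main Results}

This section recalls the algorithm and establishes its convergence. It then shows that no algorithm tolerates heavier tails, and ends with the convergence rate.

\subsection{Algorithm Design}

We use the updating law of \cite{Sun}. Starting from deterministic states $x_{i,0}\in\Omega$, agent $i$ computes
\begin{equation}
v_{i,k}=\sum_{j=1}^N[A_k]_{i,j}x_{j,k},\qquad
\hat g_{i,k}=\min\Big\{1,\frac{\tau_k}{\Vert g_{i,k}\Vert}\Big\}g_{i,k},\qquad
x_{i,k+1}=\mathbb P_\Omega[v_{i,k}-\alpha_k\hat g_{i,k}], \label{alg}
\end{equation}
where $g_{i,k}\in\partial\ell_{i,k}(v_{i,k})$, and $\hat g_{i,k}=0$ if $g_{i,k}=0$. The sequences $\alpha_k$ and $\tau_k$ are positive and deterministic.

\begin{remark}
Without a gradient bound, clipping rescales the agents' gradients by different factors, so its bias need not be small. However, a large subgradient of a finite convex function has a large inner product with the direction away from a fixed point, up to an error linear in the distance. Estimates of this type are classical for monotone operators \cite{Brezis}. Lemma \ref{l1} in the Appendix shows that this gain compensates for the bias.
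\end{remark}

\subsection{Convergence Analysis}

We first suppose that a modulus is known.

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold with modulus $\psi$. Let $\alpha_k$ be nonincreasing, $\tau_k\to\infty$ and $\sup_k\alpha_k\tau_k<\infty$. If
\begin{equation}
\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k\psi(\tau_k)<\infty, \label{cond}
\end{equation}
then, with probability 1, all the states $x_{i,k}$ in \eqref{alg} converge to the same vector in $\Omega^*$. If either condition in \eqref{cond} fails, this conclusion fails for some problem with modulus $\psi$ and some initial states.
\end{theorem}
\begin{pf}See Appendix \ref{ap1}.\end{pf}

\begin{proposition}\label{p1}
For every modulus $\psi$ there are sequences that satisfy the conditions of Theorem \ref{t1}. For $\psi(\tau)=\tau^{1-\delta}$, $\alpha_k=c(1+k)^{-a}$ and $\tau_k=d(1+k)^b$ with $c,d>0$, the conditions read
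\[
\frac1\delta<a\leq1,\qquad\frac{1-a}{\delta-1}<b\leq a.
\]
\end{proposition}
\begin{pf}See Appendix \ref{ap2}.\end{pf}

In the next result, the parameters do not depend on the modulus.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold with some modulus and that $\Omega^*$ is bounded. Let $\sum_k\alpha_k=\infty$, $\tau_k\to\infty$ and $\alpha_k\tau_k\to0$, and let
\begin{equation}
\sum_{k=0}^\infty\alpha_k^2\tau_k<\infty\qquad\text{or}\qquad\alpha_k\tau_k\ln k\to0. \label{cond2}
\end{equation}
If $\Omega$ is unbounded, assume also that $\tau_k^{-1}\sum_{j\leq k}\alpha_j\to0$. Then, with probability 1, $\Vert x_{i,k}-x_{j,k}\Vert\to0$ and $\dist(x_{i,k},\Omega^*)\to0$ for all $i,j$. In particular, the states converge to the optimal solution when it is unique.
\end{theorem}
\begin{pf}See Appendix \ref{ap3}.\end{pf}

For the power sequences of Proposition \ref{p1}, Theorem \ref{t2} allows all $1-a<b<a\leq1$. If $\Omega$ is bounded, it allows all $0<b<a\leq1$.

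\begin{remark}
Theorems \ref{t1} and \ref{t2} contain \cite[Theorem 1]{Sun}. That result uses monotone sequences with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2\tau_k^2<\infty$. It also requires $\sum(\omega\alpha_k^\varpi-\mu\alpha_k)<\infty$ and $\sum\alpha_k^{2-\varpi}\tau_k^{2-2\delta}<\infty$ for some $\omega>0$ and $\varpi$, where $\mu$ is the strong convexity constant. If $\mu=0$, the Cauchy--Schwarz inequality gives $\sum\alpha_k\tau_k^{1-\delta}<\infty$, so Theorem \ref{t1} applies. If $\mu>0$, the gradient bound forces $\Omega$ to be bounded, and the conditions force $\varpi\geq1$ and $\tau_k\to\infty$, so Theorem \ref{t2} applies.
\end{remark}

\begin{remark}
Assumption \ref{a4} cannot be replaced by a mere bound on the first moment. Let $\xi_{i,k}=(2^{k+2}I_k-1)c$, where $c\in\R^n$ and the $I_k$ are independent Bernoulli variables with mean $2^{-k-2}$. This noise is unbiased and $\E\Vert\xi_{i,k}\Vert\leq2\Vert c\Vert$. With probability at least $1/2$, every answer equals the exact gradient of $f_i(\theta)-c^\top\theta$. Hence no algorithm can reliably distinguish the two problems.
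\end{remark}

\subsection{An Exact Solvability Criterion}

Theorem \ref{t1} needs a known modulus, while Theorem \ref{t2} gives convergence only to a set. We now show that no algorithm can remove this gap.

We work in the additive model. An \emph{algorithm} makes at most one query per agent and iteration. Its query points and states lie in $\Omega$ and are measurable functions of the earlier answers and of an independent random seed. A centralized algorithm may use the answers of all agents. A distributed one passes information only along the edges of the graphs in Assumption \ref{a1}.

Let $\Omega$ be compact. We identify a problem with its tuple of gradients $F=(\nabla f_1,\dots,\nabla f_N)$, use the norm $\Vert F\Vert=\max_i\sup_{\theta\in\Omega}\Vert\nabla f_i(\theta)\Vert$, and write $\Omega^*(F)$ for its solution set. Let $\C$ be any nonempty set of such problems and $\Psi$ any nonempty family of moduli. An algorithm \emph{solves} $(\C,\Psi)$ if its states converge with probability 1 to a common point of $\Omega^*(F)$, for every $F\in\C$ and every unbiased noise whose norm has a modulus in $\Psi$. The algorithm may depend on $\C$ and $\Psi$.

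\begin{theorem}\label{t3}
Some distributed algorithm solves $(\C,\Psi)$ if and only if at least one of the following holds:

(a) $\Psi$ has a common majorant;

(b) there is a continuous map $S:\C\to\Omega$ with $S(F)\in\Omega^*(F)$ for all $F\in\C$.

\noindent In case (a), algorithm \eqref{alg} solves $(\C,\Psi)$ with a single choice of $\alpha_k$ and $\tau_k$. If both (a) and (b) fail, then not even a centralized algorithm can guarantee convergence in probability to a (possibly random) optimal solution. This remains so when the answers come from independent and identically distributed (i.i.d.) random gradient fields.
\end{theorem}
\begin{pf}See Appendix \ref{ap4}.\end{pf}

For general convex problems, the criterion takes the following form.

\begin{proposition}\label{p2}
For a nonempty family $\Psi$ of moduli, the following are equivalent.

(i) $\Psi$ has a common majorant.

(ii) For a single choice of $\alpha_k$ and $\tau_k$, the states in \eqref{alg} converge with probability 1 to a common optimal solution whenever Assumptions \ref{a1}--\ref{a4} hold with a modulus in $\Psi$.

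(iii) Some centralized algorithm converges in probability to an optimal solution on all the problems
\[
\Omega=[-1,1],\qquad f_1(\theta)=c\theta,\quad|c|\leq1,\qquad f_i=0\ \text{ for } i>1,
\]
where only agent 1 is noisy and its noise is i.i.d., unbiased and has a modulus in $\Psi$.
\end{proposition}
\begin{pf}See Appendix \ref{ap5}.\end{pf}

Taking all moduli shows that, under a finite mean alone, no algorithm can strengthen Theorem \ref{t2} to convergence to a point. The boundedness of $\Omega^*$ cannot be removed either.

\begin{proposition}\label{p3}
Suppose that $\Psi$ has no common majorant, and let $\Omega=[1,\infty)\times\R$. No algorithm has a state $z_t$ such that $\dist(z_t,\Omega^*)\to0$ in probability for every problem of the additive model with $\Omega^*\neq\emptyset$ and a noise modulus in $\Psi$.
\end{proposition}
\begin{pf}See Appendix \ref{ap5}.\end{pf}

\subsection{Convergence Rate}

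Agent $i$ can compute the average $\bar v_{i,t}=\frac1{t+1}\sum_{k=0}^tv_{i,k}$ locally.

\begin{theorem}\label{t4}
Under the hypotheses of Theorem \ref{t1}, including \eqref{cond},
\[
f(\bar v_{i,t})-f^*=o\Big(\frac1{t\alpha_t}\Big)\quad\text{with probability 1.}
\]
In the additive model, the same bound holds for $\E[f(\bar v_{i,t})]-f^*$ if $\Vert\xi_{i,k}\Vert$ has modulus $\psi$. For $\psi(\tau)=\tau^{1-\delta}$, the choice $\alpha_k=c(k+2)^{-1/\delta}/\ln(k+2)$ and $\tau_k=d/\alpha_k$ gives the rate $o(t^{-(\delta-1)/\delta}\ln t)$.
\end{theorem}
\begin{pf}See Appendix \ref{ap6}.\end{pf}

\begin{remark}
For convex objectives, the exponents obtained in \cite{Sun,YLW} are at most $(\delta-1)/(2\delta)$. The exponent $(\delta-1)/\delta$ is the known minimax exponent \cite{Vural,Liu}. Theorem \ref{t4} shows that \eqref{alg} reaches it while its states converge, and without any growth condition.
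\end{remark}

\section{Examples}

We illustrate the conditions on two models. The examples are analytical, and no numerical experiments are reported.

\subsection{Additive Noises}

For $\delta=3/2$, the value used in the first simulation of \cite{Sun}, the convex results there require $a>5/6$ and give exponents below $1/6$. Proposition \ref{p1} allows every $a\in(2/3,1]$, and Theorem \ref{t4} gives $o(t^{-1/3}\ln t)$.

Next, consider a centered i.i.d. noise for which $\Pr(\Vert\xi\Vert>s)$ is of order $1/(s\ln^2s)$. It has no moment of order larger than one, but it has the modulus $1/\ln(e+\tau)$. Theorem \ref{t1} applies with
\begin{equation}
\alpha_k=\frac1{(k+2)\ln(k+2)},\qquad\tau_k=k+2. \label{logs}
\end{equation}

\subsection{Regression with Heavy-Tailed Data}

Let $\Omega=\R^n$, and let each agent draw i.i.d. pairs $(q,y)$ with loss $(q^\top\theta-y)^2$. Both the gradient and the noise grow with $\theta$. Put $X=\Vert q\Vert^2+y^2$. If $\E X<\infty$ and the sum of the agents' matrices $\E[qq^\top]$ is nonsingular, Theorem \ref{t2} gives convergence with $a=3/4$ and $b=1/2$. If the sum is singular, the solutions form an affine subspace. Since $h_\tau(X)\leq X\ln(e+X)/\ln(e+\tau)$, Theorem \ref{t1} with \eqref{logs} gives convergence to one of them whenever $\E[X\ln(e+X)]<\infty$.

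\section{Conclusions}

We characterized the tails of unbiased noises under which the states of a network can converge to an optimal solution. For general convex problems, a common modulus of integrability is necessary for every algorithm and sufficient for consensus with gradient clipping. Without such a modulus, solvability on a compact set is decided by the existence of a continuous selection. The algorithm used for a general selection estimates the gradients on a grid and is not efficient. Efficient methods for this case, and a criterion for unbounded constraint sets, remain open.

\appendix

\subsection{Preliminary Estimates}\label{ap0}

\begin{lemma}\label{l1}
Let $\ell:\R^n\to\R$ be convex and $L$-Lipschitz on the ball of radius $r\geq1$ around $u$. Let $g\in\partial\ell(v)$, and let $\hat g$ be $g$ clipped at level $\tau$. For $D\geq\max\{1,\Vert v-u\Vert\}$, put
\[
s=\min\{1,r/D\},\quad Z=\frac{\ell(u+s(v-u))-\ell(u)}s,\quad\hat L=\min\{L,\tau\},\quad w=(\Vert\hat g\Vert-L)_+.
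\]
Let $\hat Z=Z$ if $3LD\leq\tau$, and $\hat Z=-D\hat L$ otherwise. Then
\begin{equation}
\hat g^\top(v-u)\geq\hat Z+\frac r2w. \label{key}
\end{equation}
Moreover, $|\hat Z|\leq D\hat L$, $\ \hat Z\geq Z-2DL\mathbf 1\{3LD>\tau\}$, $\ \Vert\hat g\Vert\leq\hat L+w$ and $w\leq\tau$.
\end{lemma}

\begin{pf}
We have $|Z|\leq LD$. The last four claims follow from this and the definitions.

By convexity, $g^\top(v-u)\geq\ell(v)-\ell(u)\geq Z$. If $g\neq0$, the subgradient inequality at $u+rg/\Vert g\Vert$ also gives
\[
\ell(u)+rL\geq\ell(v)-g^\top(v-u)+r\Vert g\Vert.
\]
Hence $g^\top(v-u)\geq Z+r(\Vert g\Vert-L)_+$. Writing $\hat g=\lambda g$ with $0<\lambda\leq1$, we get
\begin{equation}
\hat g^\top(v-u)\geq\lambda Z+rw. \label{key0}
\end{equation}

Suppose that $3LD\leq\tau$. If $\lambda=1$, then \eqref{key} is immediate. If $\lambda<1$, then $w=\tau-L\geq2LD$. Thus $rw/2\geq(1-\lambda)Z$, and \eqref{key} follows from \eqref{key0}.

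Suppose that $3LD>\tau$. If $L\leq\tau$, use $\lambda Z\geq-LD$ in \eqref{key0}. If $L>\tau$, then $w=0$ and $\hat g^\top(v-u)\geq-\tau D$.
\end{pf}

We next bound the disagreement. Let $y_k=\frac1N\sum_iv_{i,k}\in\Omega$. Under Assumption \ref{a1}, there are $\zeta>0$ and $\beta\in(0,1)$ such that every entry of $A_kA_{k-1}\cdots A_j$ is within $\zeta\beta^{k-j}$ of $1/N$ \cite{RNV}. Since $v_{i,k}\in\Omega$,
\begin{equation}
\Vert x_{i,k+1}-v_{i,k}\Vert\leq\alpha_k\Vert\hat g_{i,k}\Vert. \label{step}
\end{equation}
Unrolling \eqref{alg} therefore gives
\begin{equation}
\sum_i\Vert v_{i,k}-y_k\Vert\leq e_k,\qquad e_0=N\zeta\sum_i\Vert x_{i,0}\Vert,\qquad e_{k+1}=\beta e_k+N\zeta\alpha_k\sum_i\Vert\hat g_{i,k}\Vert. \label{cons}
\end{equation}

Fix $R\geq r\geq1$, and let $u\in\Omega^*$ be $\F_k$-measurable with $\Vert u\Vert+r\leq R$. Define
\begin{equation}
D_k(u)^2=1+\sum_i\Vert v_{i,k}-u\Vert^2=1+N\Vert y_k-u\Vert^2+\sum_i\Vert v_{i,k}-y_k\Vert^2. \label{D}
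\end{equation}
Apply Lemma \ref{l1} to each agent with $D=D_k(u)$ and $L=L_{i,k}:=L_{i,k}(R)$, and index the resulting quantities by $i,k$. The number $s=s_k$ is the same for all agents and is $\F_k$-measurable. Note that $\Vert\hat g_{i,k}\Vert^2\leq2\hat L_{i,k}^2+2\tau_kw_{i,k}$. The projection is nonexpansive, and doubly stochastic averaging does not increase the sum of squared distances to $u$. Hence
\begin{equation}
D_{k+1}(u)^2\leq D_k(u)^2+\sum_i\Big[-2\alpha_k\hat Z_{i,k}+2\alpha_k^2\hat L_{i,k}^2-\alpha_k(r-2\alpha_k\tau_k)w_{i,k}\Big]. \label{one}
\end{equation}

The local Lipschitz constants are integrable. Therefore Assumption \ref{a3} extends to bounded $\F_k$-measurable points, by approximation with finitely valued ones. Let $L_0$ be a Lipschitz constant of all the $f_i$ on $\{\Vert\theta\Vert\leq R\}$. Taking conditional expectations, and then replacing each $v_{i,k}$ by $y_k$, gives
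\begin{equation}
\sum_i\E[\hat Z_{i,k}|\F_k]\geq\frac{f(p_k)-f^*}{s_k}-L_0e_k-2D_k(u)\sum_i\E\big[L_{i,k}\mathbf 1\{3L_{i,k}D_k(u)>\tau_k\}\big|\F_k\big], \label{drift}
\end{equation}
where $p_k=u+s_k(y_k-u)\in\Omega$.

\subsection{Proof of Theorem \ref{t1}}\label{ap1}

Let $\kappa=\sup_k\alpha_k\tau_k$. Then $\alpha_k\to0$, and $\alpha_k^2\leq\kappa\alpha_k/\tau_k\leq C\alpha_k\psi(\tau_k)$ for large $k$. Fix a deterministic $u\in\Omega^*$ and an integer $r\geq2\kappa+1$. Take $R=\Vert u\Vert+r$, write $D_k=D_k(u)$, and put
\[
V_k=D_k^2+K\alpha_ke_k,\qquad K=\frac{2L_0}{1-\beta}.
\]
Since $\alpha_k$ is nonincreasing, \eqref{cons} gives
\[
K\alpha_{k+1}e_{k+1}\leq K\alpha_ke_k-2L_0\alpha_ke_k+KN\zeta\alpha_k^2\sum_i(\hat L_{i,k}+w_{i,k}).
\]
Add this to \eqref{one}. Once $KN\zeta\alpha_k\leq1$, the total coefficient of $w_{i,k}$ is nonpositive, so these terms can be dropped. For the other terms, note that $D\geq1$ implies
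\[
L\mathbf 1\{3LD>\tau\}\leq3Dh_\tau(L),\qquad\min\{L,\tau\}^2\leq\tau h_\tau(L).
\]
Using \eqref{drift}, Assumption \ref{a4} and $V_k\geq D_k^2\geq1$, we obtain for all large $k$
\begin{equation}
\E[V_{k+1}|\F_k]\leq\big(1+C\alpha_k\psi(\tau_k)\big)V_k-2\alpha_k\frac{f(p_k)-f^*}{s_k}. \label{RS}
\end{equation}
The same bounds give
\begin{equation}
\sum_k\alpha_k^2\,\E[\hat L_{i,k}^2+\hat L_{i,k}]<\infty. \label{sq}
\end{equation}

We use the Robbins--Siegmund theorem \cite{RSg}. It states that if $V_k,U_k\geq0$ are adapted and $\E[V_{k+1}|\F_k]\leq(1+c_k)V_k-U_k$ with $c_k\geq0$ summable, then $V_k$ converges and $\sum U_k<\infty$ with probability 1. By \eqref{cons}, $e_k$ is bounded, so $\alpha_ke_k\to0$. Thus $D_k(u)$ converges and $\sum_k\alpha_k(f(p_k)-f^*)/s_k<\infty$. With probability 1, these facts and the pathwise finiteness of the sums in \eqref{sq} hold for all the above $r$ and all $u$ in a countable dense subset of $\Omega^*$.

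Fix such an outcome and such a $u$, and choose $r\geq\sup_kD_k(u)$. Then $s_k=1$ and $p_k=y_k$ for all $k$, so
\begin{equation}
\sum_k\alpha_k(f(y_k)-f^*)<\infty. \label{sum}
\end{equation}
Moreover, $\Vert v_{i,k}\Vert<R$, so $\Vert\hat g_{i,k}\Vert\leq\hat L_{i,k}$. By \eqref{sq}, $\alpha_k\Vert\hat g_{i,k}\Vert\to0$, and hence $e_k\to0$.

By \eqref{D}, $\Vert y_k-u\Vert$ converges for all $u$ in the dense subset, and therefore for all $u\in\Omega^*$. By \eqref{sum} and $\sum\alpha_k=\infty$, the bounded sequence $y_k$ has a cluster point $\theta^*\in\Omega^*$. Taking $u=\theta^*$ gives $y_k\to\theta^*$. Then \eqref{step} and \eqref{cons} give $x_{i,k}\to\theta^*$.

For the converse, take $\Omega=\R$. If $\sum\alpha_k<\infty$, use $\ell_{i,k}(\theta)=|\theta|$ and start all agents at $1+\sum\alpha_k$. The states never fall below 1.

If $\sum\alpha_k\psi(\tau_k)=\infty$, use $f_i=0$ and $\ell_{i,k}(\theta)=\xi_k\theta$. Put $\xi_k=0$ for small $k$. For large $k$, put $\xi_k=2\tau_kI_k-\psi(\tau_k)$, where the $I_k$ are independent Bernoulli variables with mean $\psi(\tau_k)/(2\tau_k)\leq1/4$. This noise is unbiased, and \eqref{reg} gives, for $\tau\geq1$,
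\[
\E h_\tau(|\xi_k|)\leq\psi(\tau_k)\min\{1,2\tau_k/\tau\}+\psi(\tau_k)^2/\tau\leq C\psi(\tau).
\]
The clipped value is $\tau_k$ if $I_k=1$ and $-\psi(\tau_k)$ otherwise, so its mean is at most $-\psi(\tau_k)/4$. The increments of $y_k$ are thus independent and uniformly bounded, and the sum of their means diverges. By Kolmogorov's three-series theorem, $y_k$ does not converge with probability 1.

\subsection{Proof of Proposition \ref{p1}}\label{ap2}

Choose integers $n_1<n_2<\cdots$ with $\psi(n_j)\leq2^{-j}$. Split the iterations into consecutive blocks of lengths $n_j$. On block $j$, set $\alpha_k=1/n_j$ and $\tau_k=n_j$. This block contributes 1 to the first sum in \eqref{cond} and at most $2^{-j}$ to the second.

For the power sequences, the conditions are $0<b\leq a\leq1$ and $a+b(\delta-1)>1$. These are equivalent to the stated inequalities.

\subsection{Proof of Theorem \ref{t2}}\label{ap3}

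Take $r=1$, $R=1+\max_{u\in\Omega^*}\Vert u\Vert$ and $u=u_k:=\mathbb P_{\Omega^*}[y_k]$. Write $D_k=D_k(u_k)$, so that $s_k=1/D_k$. By \eqref{D}, $D_{k+1}\leq D_{k+1}(u_k)$. Since $\alpha_k\tau_k\to0$, we have $e_k\to0$. We consider only $k$ so large that $2\alpha_k\tau_k\leq1$. From \eqref{one} and $D_{k+1}\leq(D_{k+1}^2+D_k^2)/(2D_k)$,
\[
D_{k+1}\leq D_k+\alpha_kX_k,\qquad X_k=\frac1{D_k}\sum_i\big(-\hat Z_{i,k}+\alpha_k\hat L_{i,k}^2\big).
\]
Let $\mu_k=\E[X_k|\F_k]$ and $\chi_k=X_k-\mu_k$. Since $|X_k|\leq2\sum_i\hat L_{i,k}$,
\[
|\mu_k|\leq C,\qquad|\chi_k|\leq4N\tau_k,\qquad\E[\chi_k^2|\F_k]\leq C\tau_k.
\]
We follow the pattern of the pathwise method of \cite{KC}.

\emph{Step 1: the noise.} With probability 1, for every $\epsilon>0$, all large $k$ and all $m>k$,
\begin{equation}
D_m\leq D_k+\epsilon+\sum_{j=k}^{m-1}\alpha_j(\mu_j+\epsilon). \label{path}
\end{equation}
Under the first condition in \eqref{cond2}, this holds because the martingale $\sum\alpha_j\chi_j$ is bounded in $L^2$ and hence converges.

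Under the second condition, fix a rational $\epsilon>0$ and put $\lambda=2\epsilon^{-1}\ln k$. For large $k$ and all $j\geq k$, we have $\lambda\alpha_j|\chi_j|\leq1$ and
\[
\E[\exp(\lambda\alpha_j\chi_j)|\F_j]\leq1+C\lambda^2\alpha_j^2\tau_j\leq\exp(\lambda\alpha_j\epsilon).
\]
The maximal inequality for nonnegative supermartingales gives
\[
\Pr\Big(\sup_{m>k}\sum_{j=k}^{m-1}\alpha_j(\chi_j-\epsilon)>\epsilon\Big)\leq\exp(-\lambda\epsilon)=k^{-2}.
\]
The Borel--Cantelli lemma proves \eqref{path}.

\emph{Step 2: the bias.} By \eqref{path} and $|\mu_j|\leq C$, we have $D_k=O(\sum_{j\leq k}\alpha_j)$. If $\Omega$ is bounded, then $D_k$ is bounded. In either case, $\tau_k/D_k\to\infty$. For an integer $\sigma\geq1$, on the event $\{\tau_k\geq3\sigma D_k\}$,
\[
\E\big[L_{i,k}\mathbf 1\{3L_{i,k}D_k>\tau_k\}\big|\F_k\big]\leq\E[h_\sigma(L_{i,k})|\F_k]\leq C\psi(\sigma).
\]
Hence the left side tends to zero. Also, $\alpha_k\E[\hat L_{i,k}^2|\F_k]\leq C\alpha_k\tau_k\to0$. Now \eqref{drift} gives, with probability 1,
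\[
\mu_k\leq-(f(p_k)-f^*)+o(1).
\]

\emph{Step 3: convergence.} The point $p_k$ lies on the segment from $y_k$ to its projection $u_k$. Thus, by \eqref{D},
\[
N\dist(p_k,\Omega^*)^2=\frac{N\Vert y_k-u_k\Vert^2}{D_k^2}\geq1-\frac{1+e_k^2}{D_k^2}.
\]
Fix $\gamma>0$. The points $p_k$ lie in a fixed compact subset of $\Omega$. Hence there is $c>0$ such that $\mu_k\leq-2c$ for all large $k$ with $D_k\geq1+\gamma$.

Apply \eqref{path} with $\epsilon=\min\{c,\gamma\}$. Since $\sum\alpha_k=\infty$, we have $D_k<1+\gamma$ infinitely often. For large $m$, let $k<m$ be the last such index. Then \eqref{path} gives
\[
D_m\leq1+\gamma+\epsilon+\alpha_k(C+\epsilon)\leq1+3\gamma.
\]
Therefore $D_k\to1$. The theorem follows from \eqref{step} and \eqref{D}.

\subsection{Proof of Theorem \ref{t3}}\label{ap4}

\emph{Sufficiency.} In case (a), apply Remark \ref{r1}, Proposition \ref{p1} and Theorem \ref{t1} to the common majorant.

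In case (b), fix a dense sequence $F^1,F^2,\dots$ in $\C$. It exists because the space of continuous fields on a compact set is separable. Fix also finite $1/j$-nets $\Omega_j$ of $\Omega$. In phase $j$, each agent queries each point of $\Omega_j$ exactly $j^6|\Omega_j|$ times, clips the answers at level $j$, and averages them.

A clipped answer has conditional bias at most $\E[h_j(\Vert g_{i,k}\Vert)|\F_k]\leq C\psi(j)$. The martingale part of each average has second moment at most $j^{-4}/|\Omega_j|$. By Chebyshev's inequality, the probability that any of these parts has norm above $1/j$ is at most $Nj^{-2}$. Extend the averages to $\Omega$ by using a nearest net point, and call the resulting tuple $\tilde F_j$. The Borel--Cantelli lemma and the uniform continuity of $F$ give $\Vert\tilde F_j-F\Vert\to0$ with probability 1.

The agents relay their tables for $NB$ iterations, after which all of them know $\tilde F_j$. Each takes the first nearest element $\hat F_j$ among $F^1,\dots,F^j$, and keeps the state $S(\hat F_j)$ until the next phase ends. Since
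\[
\Vert\hat F_j-F\Vert\leq2\Vert\tilde F_j-F\Vert+\min_{l\leq j}\Vert F^l-F\Vert\to0,
\]
the states converge to $S(F)$.

\emph{A space of noise laws.} For the necessity part, let $\mathbb B$ be a Banach space. Consider the countably supported probability laws $P$ on $\mathbb B$ that have a finite first moment, with the metric
\[
\rho(P,Q)=\sum_G(1+\Vert G\Vert)\,|P(G)-Q(G)|.
\]
They form a closed subset of a weighted $\ell^1$ space, and hence a complete metric space. The mean $\bar P$ satisfies $\Vert\bar P-\bar Q\Vert\leq\rho(P,Q)$. The total variation (TV) distance is also at most $\rho$.

Let $\X$ be the set of those laws for which $\sum_GP(G)h_\tau(\Vert G\Vert)=O(\psi(\tau))$ for some $\psi\in\Psi$. It contains all finitely supported laws. Put $\X_F=\{P\in\X:\bar P=F\}$. Topological terms refer to $\rho$ unless TV is mentioned.

As in \cite{BS}, a mean can be changed by a rare value. For $Q\in\X$, $F\in\mathbb B$ and $\pi\in(0,1)$, let $Q^{F,\pi}$ be $(1-\pi)Q$ plus an atom of mass $\pi$ at $\bar Q+(F-\bar Q)/\pi$. Then
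\begin{equation}
Q^{F,\pi}\in\X_F,\qquad\mathrm{TV}(Q,Q^{F,\pi})\leq\pi,\qquad\limsup_{\pi\to0}\rho(Q,Q^{F,\pi})\leq\Vert F-\bar Q\Vert. \label{rep}
\end{equation}
Truncating a law, renormalizing it and applying \eqref{rep} shows that the finitely supported laws are dense in $\X_F$.

The space $\X_F$ need not be complete. The next lemma shows that the Baire category argument still applies to it. The proof of part (i) is modeled on the link between unbounded families and nonmeager filters \cite{Tal}.

\begin{lemma}\label{l2}
Suppose that $\Psi$ has no common majorant, and let $F\in\mathbb B$.

(i) Every countable intersection of open dense subsets of $\X_F$ is dense in $\X_F$.

(ii) Let $K_1,K_2,\ldots$ be TV-closed subsets of $\X$ that cover $\X_F$. Then the points of $\X_F$ that are interior to some $K_T$, relative to the whole space $\X$, form an open dense subset of $\X_F$.
\end{lemma}

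\begin{pf}
(i) Let $O_1,O_2,\dots$ be open and dense in $\X_F$, and let $O_0$ be open and nonempty. For each finitely supported $P\in\X_F$ and all $j,m\geq1$, choose a finitely supported law $J_{j,m}P\in O_j$ with $\rho(P,J_{j,m}P)\leq4^{-m}$. Fix a finitely supported $P_0\in O_0$. Let $Q_1,Q_2,\dots$ enumerate $P_0$ and all laws obtained from it by finitely many of the maps $J_{j,m}$. Choose increasing numbers $H_m\geq m$ such that $Q_l$ and $J_{j,m}Q_l$ are supported in $\{\Vert G\Vert\leq H_m\}$ whenever $j,l\leq m$.

The function
\[
\psi^*(\tau)=\sum_{m\geq1}2^{-m}\min\{1,H_{m+1}/\tau\}
\]
is a modulus, and it is at least $2^{-m}$ on $[H_m,H_{m+1}]$. It therefore eventually dominates every modulus $\psi$ with $\psi(H_m)<2^{-m}$ for all large $m$. Since $\Psi$ has no common majorant, some $\psi\in\Psi$ satisfies $\psi(H_m)\geq2^{-m}$ for infinitely many $m$.

Choose $m_1<m_2<\cdots$ among these values, and put $P_j=J_{j,m_j}P_{j-1}$. At step $j$, take $m_j$ to be at least $j$ and at least the index of $P_{j-1}$ in the enumeration. Take it also so large that the ball in $\X_F$ of radius $2\cdot4^{-m_j}$ around $P_{j-1}$ lies in $O_{j-1}$. Then $P_j$ converges to a law $P_\infty$ with mean $F$, and $\rho(P_\infty,P_{j-1})<2\cdot4^{-m_j}$.

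Both $P_{j-1}$ and $P_j$ are supported in $\{\Vert G\Vert\leq H_{m_j}\}$. Using $4^{-m_j}\leq2^{-m_j}\psi(H_{m_j})$ and \eqref{reg}, we get
\[
\sum_GP_\infty(G)h_\tau(\Vert G\Vert)\leq\frac C\tau+\sum_j4^{-m_j}\min\{1,H_{m_j}/\tau\}\leq\frac C\tau+\psi(\tau).
\]
Thus $P_\infty\in\X_F$, and therefore $P_\infty\in O_j$ for every $j\geq0$.

(ii) Openness is clear. The sets $K_T\cap\X_F$ are closed in $\X_F$. By (i), the union of their interiors relative to $\X_F$ is dense. Let $P$ be in this union, so that some $K_T$ contains every law of $\X_F$ at distance less than $2r$ from $P$, for some $r>0$.

Take any $Q\in\X$ with $\rho(Q,P)<r$. Then $\Vert F-\bar Q\Vert<r$. By \eqref{rep}, $Q^{F,\pi}\in K_T$ for all small $\pi$. Since $Q^{F,\pi}\to Q$ in TV, we get $Q\in K_T$. Hence $P$ is interior to $K_T$ relative to $\X$.
\end{pf}

\emph{Necessity.} Suppose that (a) fails. Let $\mathbb B$ be the closed linear span of $\C$. Given $P\in\X$, draw i.i.d. tuples $G_k\sim P$, and answer a query of agent $i$ at $v$ by the $i$-th field of $G_k$ evaluated at $v$. If $\bar P=F\in\C$, this is the additive model for $F$. Its noise is unbiased and has norm at most $\Vert G_k\Vert+\Vert F\Vert$, so it has a modulus in $\Psi$.

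Let $\X_\C=\bigcup_{F\in\C}\X_F$. Suppose that a state $z_t$ of some centralized algorithm converges in probability to a random point of $\Omega^*(\bar P)$, for every $P\in\X_\C$. We prove (b).

For $P\in\X$, put $\Lambda_t(P)=\E_P[z_t]$. The state $z_t$ is bounded and depends only on the seed and finitely many samples, so $\Lambda_t$ is TV-continuous. For $P\in\X_\C$, the limit $\Lambda(P)=\lim_t\Lambda_t(P)$ exists by bounded convergence. It belongs to $\Omega^*(\bar P)$, because this set is compact and convex.

Fix $F\in\C$ and $\epsilon>0$. The sets
\[
K_T=\{P\in\X:\Vert\Lambda_t(P)-\Lambda_T(P)\Vert\leq\epsilon\text{ for all }t\geq T\}
\]
are TV-closed and cover $\X_F$. If $P\in\X_F$ is interior to $K_T$ relative to $\X$, the continuity of $\Lambda_T$ gives
\[
\limsup_{Q\to P,\ Q\in\X_\C}\Vert\Lambda(Q)-\Lambda(P)\Vert\leq2\epsilon.
\]
Let $\mathcal Z_F$ be the set of points of $\X_F$ at which $\Lambda:\X_\C\to\Omega$ is continuous. Applying Lemma \ref{l2}(ii) with $\epsilon=1,\frac12,\frac13,\dots$, and then Lemma \ref{l2}(i), shows that $\mathcal Z_F$ is dense in $\X_F$.

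The sets $\Lambda(\mathcal Z_F)\subset\Omega^*(F)$ are therefore nonempty. We claim that they depend lower semicontinuously on $F$. Let $P\in\mathcal Z_F$ and $\epsilon>0$. Choose $r>0$ such that $\Vert\Lambda(Q)-\Lambda(P)\Vert<\epsilon$ for all $Q\in\X_\C$ with $\rho(Q,P)<r$. If $F'\in\C$ and $\Vert F'-F\Vert<r$, then this open ball meets $\X_{F'}$ by \eqref{rep}. By density, it meets $\mathcal Z_{F'}$. Hence $\Lambda(\mathcal Z_{F'})$ contains a point within $\epsilon$ of $\Lambda(P)$, which proves the claim.

Taking closed convex hulls preserves lower semicontinuity \cite{Michael}, and the hulls remain inside $\Omega^*(F)$. Michael's selection theorem \cite{Michael} states that a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. This gives (b).

\subsection{Proofs of Propositions \ref{p2} and \ref{p3}}\label{ap5}

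In Proposition \ref{p2}, (i) implies (ii) by Theorem \ref{t1} and Proposition \ref{p1}, and (ii) clearly implies (iii). For the class in (iii), the solution is $-1$ when $c>0$ and $1$ when $c<0$, so there is no continuous selection. The span of this class consists of constant fields for agent 1 and zero fields for the others. The noises used in Appendix \ref{ap4} are thus of the kind allowed in (iii). The necessity proof there shows that (iii) implies (i).

For Proposition \ref{p3}, let $f_i=0$ for $i>1$, and let $\mathbb B$ be the space of bounded continuous fields on $\Omega$ for agent 1. The function $\phi(\theta)=\Vert\theta\Vert-[\theta]_1$ is convex and smooth on $\Omega$ and has a bounded gradient. Its solution set is $[1,\infty)\times\{0\}$. For $q_m=(m,2)^\top$, put
\[
\phi_m(\theta)=\phi(\theta)-\nabla\phi(q_m)^\top\theta+\frac1m\sqrt{1+\Vert\theta-q_m\Vert^2}.
\]
This convex function has the unique minimizer $q_m$. Since $\nabla\phi(q_m)\to0$, we have $\nabla\phi_m\to F:=\nabla\phi$ in $\mathbb B$.

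Suppose that an algorithm as in the proposition exists. The sets
\[
K_T=\big\{P\in\X:\Pr\nolimits_P\big(|[z_t]_2|\geq1\big)\leq1/2\text{ for all }t\geq T\big\}
\]
are TV-closed and cover $\X_F$. By Lemma \ref{l2}(ii), some $K_T$ contains a ball of $\X$ centered in $\X_F$. By \eqref{rep}, this ball contains a law with mean $\nabla\phi_m$ for large $m$. Under that law, $[z_t]_2\to2$ in probability, which contradicts the definition of $K_T$.

\subsection{Proof of Theorem \ref{t4}}\label{ap6}

Since $\alpha_k$ is nonincreasing, summing \eqref{cons} gives
\begin{equation}
(1-\beta)\sum_k\alpha_ke_k\leq\alpha_0e_0+N\zeta\sum_k\alpha_k^2\sum_i\Vert\hat g_{i,k}\Vert. \label{csum}
\end{equation}
For the outcomes and the radius chosen in Appendix \ref{ap1}, the right side is finite by \eqref{sq}. The trajectories are bounded and $f$ is locally Lipschitz. Hence \eqref{sum} gives $\sum_k\alpha_k(f(v_{i,k})-f^*)<\infty$. By Kronecker's lemma,
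\[
\alpha_t\sum_{k=0}^t(f(v_{i,k})-f^*)\to0.
\]
The first claim follows from the convexity of $f$.

In the additive model, $L_{i,k}=C_0+\Vert\xi_{i,k}\Vert$ and $L_0=C_0$ are Lipschitz constants on all of $\R^n$. We may therefore apply Lemma \ref{l1} at iteration $k$ with $r=\max\{D_k,2\kappa+1\}$. This yields \eqref{RS} with $s_k=1$ and $p_k=y_k$. Each $V_k$ is bounded, so taking expectations gives $\sum_k\alpha_k\E[f(y_k)-f^*]<\infty$. The right side of \eqref{csum} has a finite expectation as well. The same use of Kronecker's lemma proves the bound in expectation.

Finally, the stated sequences satisfy $\alpha_k\tau_k=d$, $\sum\alpha_k=\infty$ and $\sum\alpha_k\tau_k^{1-\delta}=d^{1-\delta}\sum\alpha_k^\delta<\infty$.

\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, pp. 48--61, 2009.
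\bibitem{RNV} S. S. Ram, A. Nedi\'c, and V. V. Veeravalli, ``Distributed stochastic subgradient projection algorithms for convex optimization,'' \emph{J. Optim. Theory Appl.}, vol. 147, pp. 516--545, 2010.
\bibitem{CF} Y. Chen, A. L. Fradkov, K. Fu, X. Fu, and T. Li, ``Distributed stochastic optimization with unbounded subgradients over randomly time-varying networks,'' \emph{IEEE Trans. Autom. Control}, pp. 4008--4015, 2025.
\bibitem{WYD} H. Wu, C. Yin, and Y. Dai, ``Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods,'' arXiv:2612.01916, 2026.
\bibitem{AD} H. Asi and J. C. Duchi, ``Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity,'' \emph{SIAM J. Optim.}, vol. 29, pp. 2257--2290, 2019.
\bibitem{MJ} V. V. Mai and M. Johansson, ``Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness,'' in \emph{Proc. ICML}, 2021.
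\bibitem{Zhang} J. Zhang \emph{et al.}, ``Why are adaptive methods good for attention models?'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Vural} N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev, and M. A. Erdogdu, ``Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance,'' in \emph{Proc. COLT}, 2022.
\bibitem{Liu} Z. Liu, ``Online convex optimization with heavy tails: Old algorithms, new regrets, and applications,'' arXiv:2508.07473, 2025.
\bibitem{NM} H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri, ``Almost sure convergence of stochastic approximation: An interplay of noise and step size,'' arXiv:2602.10580, 2026.
\bibitem{Sun} C. Sun, H. Zhang, B. Chen, and L. Yu, ``Distributed stochastic optimization under heavy-tailed noises,'' arXiv:2312.15847, 2023.
\bibitem{YLW} Y. Yang, K. Lu, and L. Wang, ``High probability convergence of distributed clipped stochastic gradient descent with heavy-tailed noise,'' arXiv:2506.11647, 2025.
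\bibitem{ACS} A. Armacki, H. Cai, and A. H. Sayed, ``Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping,'' arXiv:2610.10527, 2026.
\bibitem{YJK} S. Yu, D. Jakoveti\'c, and S. Kar, ``Smoothed gradient clipping and error feedback for decentralized optimization under symmetric heavy-tailed noise,'' arXiv:2310.16920.
\bibitem{Niemiro} W. Niemiro, ``Asymptotics for $M$-estimators defined by convex minimization,'' \emph{Ann. Statist.}, vol. 20, pp. 1514--1533, 1992.
\bibitem{BS} R. R. Bahadur and L. J. Savage, ``The nonexistence of certain statistical procedures in nonparametric problems,'' \emph{Ann. Math. Statist.}, vol. 27, pp. 1115--1122, 1956.
\bibitem{DP} A. Dembo and Y. Peres, ``A topological criterion for hypothesis testing,'' \emph{Ann. Statist.}, vol. 22, pp. 106--117, 1994.
\bibitem{Brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
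\bibitem{RSg} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp. 233--257.
\bibitem{KC} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{Tal} M. Talagrand, ``Compacts de fonctions mesurables et filtres non mesurables,'' \emph{Studia Math.}, vol. 67, pp. 13--43, 1980.
\bibitem{Michael} E. Michael, ``Continuous selections. I,'' \emph{Ann. of Math.}, vol. 63, pp. 361--382, 1956.
\end{thebibliography}

\end{document}
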